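# On the Law of Large Numbers and the Convergence of Accretive Stochastic Approximation Procedures

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the procedure**

$$h_{k+1}=h_k+\frac1k\,\bigl(b_k-F_k(h_k)\bigr)$$

**in $\mathbb R^d$, together with its implicit form. The maps $F_k$ are accretive for some norm, or one-sided Lipschitz with constants bounded in mean. They need not be linear, symmetric or continuous. Suppose that their averages converge pointwise to a continuous map $F$, and that $h$ attracts the solutions of $\dot x=F(h)-F(x)$ uniformly on bounded sets. We show that one further condition decides whether convergence is equivalent to a law of large numbers: a single matrix attached to $F_k$, its rotation, must be bounded in mean.**

**If it is, a run that does not tend to infinity converges to $h$ if and only if the averages of $b_k$ converge to $F(h)$. Under that law of large numbers, escape to infinity is impossible for affine maps and for the implicit procedure with $m$-accretive maps. If it is not, some inputs obeying the law of large numbers produce an unbounded run that returns to $h$ infinitely often. The condition always holds for subgradients of convex functions. It holds for all accretive maps exactly when the norm has finitely many linear isometries. Thus for $d\ge2$ it is automatic in every $\ell^p$ norm except the Euclidean one.**

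***Index Terms*—Accretive operators, almost sure convergence, dependent data, Korn inequality, stochastic approximation, stochastic gradient descent.**

## I. INTRODUCTION

Kouritzin [8] proved that a linear stochastic approximation procedure can be exactly as reliable as the strong law of large numbers. Suppose the matrices $A_k$ are symmetric and positive semidefinite, and their averages tend to a positive definite $A$. Then the solution of

$$h_{k+1}=h_k+\frac1k(b_k-A_kh_k)\tag{1.1}$$

tends to $h$ if and only if the averages of $b_k$ tend to $Ah$. The statement is pathwise, so no moment or dependence condition enters. It rests on the inequality $\sum\|A_k\|\le d\,\|\sum A_k\|$ [8, Lemma B]. Kouritzin observed that the nonlinear theory asks for more. He also set aside the nonsymmetric case, expecting that it would need a different hypothesis. Invariance principles and rates for (1.1) were obtained in [9], [10].

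The more general results known to us control the individual terms as well as their averages. Walk and Zsidó [19] treat nonsymmetric operators, even in Banach space, but assume that $\|A_k\|$ is bounded in mean. For nonlinear maps, the method of Kushner and Clark [12], [13, ch. 6] adds an averaged continuity condition in the state variable to the law of large numbers. Liu, Chen and Zhang [14] assume two-sided Lipschitz bounds whose constants obey a law of large numbers of their own. The necessary and sufficient conditions of Wang, Chong and Kulkarni [20] concern the noise evaluated along the iterates. The results of Bianchi [4] and of Asi and Duchi [2] for monotone operators and convex losses use independent data and second moments. The recent theorem of Nguyen *et al.* [16] uses martingale difference noise with moments of order greater than one.

In this paper we determine exactly what must be added to the pointwise law of large numbers when the maps satisfy only a one-sided bound. The answer is a bound on the component of each map along the infinitesimal isometries of the norm. For convex losses, and for norms with finitely many isometries, nothing needs to be added. From this point of view, symmetry is needed in [8] because the Euclidean ball can be rotated.

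The main tool is a nonlinear counterpart of Kouritzin's inequality, valid in every norm (Lemma B). It bounds the distance of an accretive map from the rigid motions by a *linear* functional of finitely many of its values, so it can be summed over $k$. It is related to Korn's inequality and to the Euclidean regularity theory of monotone maps [1]. Its proof uses infinitesimal rigidity of frameworks in normed spaces, a notion studied in [7].

We also borrow Minty's device of testing at nearby points [15] and the passage to differential inclusions from [3]. Our counterexample uses the principle that rapid oscillations of noncommuting vector fields can create a drift [11].

## II. NOTATION AND RESULTS

### A. Notation List

$\|\cdot\|$ is a fixed norm on $\mathbb R^d$, or the associated operator norm. $|\cdot|$ is the Euclidean norm.

$B(x,r)$ is the closed $\|\cdot\|$-ball, and $B_R=B(0,R)$. An *$r$-net* of a set comes within distance $r$ of each of its points.

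$\bar c_n=\frac1n\sum_{k=1}^nc_k$. A nonnegative sequence is *bounded in mean* if $\sup_n\bar c_n<\infty$.

$J(v)$, for $v\ne0$, is the set of functionals $\xi$ of dual norm one with $\langle\xi,v\rangle=\|v\|$. The vector $v$ is *regular* if $J(v)$ has a single element $j(v)$. Almost every vector is regular. The norm is *smooth* if every $v\neq 0$ is regular.

An *admissible set* is a countable dense set $D\subset\mathbb R^d$ such that $p-q$ is regular for all distinct $p,q\in D$. Choosing points one at a time shows that any set of full measure contains an admissible set through any prescribed point of that set.

$\mathfrak g$ is the space of matrices $S$ such that $e^{tS}$ is an isometry for every real $t$. It is the Lie algebra of the compact group of linear isometries, so $\mathfrak g=\{0\}$ exactly when that group is finite. A map $x\mapsto Sx+c$ with $S\in\mathfrak g$ is called *rigid*.

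A *field* $\mathcal F$ assigns a nonempty set $\mathcal F(x)\subset\mathbb R^d$ to every $x\in\mathbb R^d$, and comes with a fixed Borel selection $F(x)\in\mathcal F(x)$.

A field, or a map defined on a subset, is *$\lambda$-accretive*, with $\lambda\ge0$, if for all $x\ne y$, $u\in\mathcal F(x)$ and $w\in\mathcal F(y)$,

$$\langle\xi,u-w\rangle\ge-\lambda\|x-y\|\quad\text{for some }\xi\in J(x-y).\tag{2.1}$$

Such fields are locally bounded (Lemma A). *Accretive* means $0$-accretive; in the Euclidean norm it means monotone.

An accretive field is *$m$-accretive* if $I+t\mathcal F$ is onto for all $t>0$. Continuous accretive maps are examples, as are subdifferentials of finite convex functions in the Euclidean norm. A map $F$ is *strictly accretive* if $\langle\xi,F(x)-F(y)\rangle>0$ for all $x\neq y$ and all $\xi\in J(x-y)$.

The *rotation* of a field is

$$\operatorname{rot}F=\Pi\left[\int_{|x|\le1}F(x)x^T\,dx\Big/\int_{|x|\le1}x_1^2\,dx\right],\tag{2.2}$$

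where $\Pi$ is the orthogonal projection onto $\mathfrak g$ for the Frobenius inner product. The rotation of $x\mapsto Ax+c$ is $\Pi A$, which is $(A-A^T)/2$ in the Euclidean norm. Elements of $\mathfrak g$ have trace zero, so $\Pi I=0$.

### B. The Main Results and Discussion

As in [8], the results are deterministic and apply to each sample path of random data. A *run* with inputs $\{b_k\}$ is a sequence satisfying

$$h_{k+1}=h_k+\frac1k(b_k-g_k),\qquad k=1,2,3,\dots.\tag{2.3}$$

In the *explicit* procedure $g_k\in\mathcal F_k(h_k)$. In the *implicit* procedure $g_k\in\mathcal F_k(h_{k+1})$. We use three conditions.

**(A)** $\mathcal F_k$ is $\lambda_k$-accretive and $\{\lambda_k\}$ is bounded in mean. For the implicit procedure we also require $\lambda_k\le k/2$.

**(L)** $\bar F_n(p)\to F(p)$ for all $p$ in an admissible set $D$. Either $F$ is continuous, meaning that it extends continuously to $\mathbb R^d$, or the norm is smooth.

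**(R)** $\{\|\operatorname{rot}F_k\|\}$ is bounded in mean.

Put

$$\hat F(x)=\bigcap_{\delta>0}\overline{\operatorname{co}}\,F(D\cap B(x,\delta)),\tag{2.4}$$

which is $\{F(x)\}$ when $F$ is continuous. A nonempty compact set $H$ is *attracting for $b$* if the solutions of $\dot x\in b-\hat F(x)$ satisfy $\operatorname{dist}(x(t),H)\to0$, uniformly for $x(0)$ in bounded sets.

*Theorem 1:* Assume (A) and (L), and consider either procedure.

a) Suppose (R) holds, $\bar b_n\to b$, and $H$ is attracting for $b$. Then every run satisfies $\operatorname{dist}(h_k,H)\to0$ or $\|h_k\|\to\infty$. The second alternative is impossible if all $\mathcal F_k$ are affine maps, or if the procedure is implicit and all $\mathcal F_k$ are $m$-accretive.

b) Suppose (R) holds and $F$ is continuous. If a run converges to $h$, then $\bar b_n\to F(h)$.

c) Suppose (R) fails. Then for each $h\in D$ there are inputs with $\bar b_n\to F(h)$ and a corresponding run that is unbounded and equals $h$ infinitely often.

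Escape to infinity cannot be excluded in general, as the explicit procedure with $F_k(x)=x^3$, $b_k=0$ and $h_1=2$ shows. For the implicit procedure, the law of large numbers for $F_k$ can be moved from the hypotheses into the equivalence.

*Theorem 2:* Let the fields $\mathcal F_k$ be $m$-accretive, and let $F$ be a continuous, strictly accretive map. For the implicit procedure the following are equivalent.

a) For all inputs, all $h_1$ and all $h$, we have $h_k\to h$ if and only if $\bar b_n\to F(h)$.

b) (R) holds, and $\bar F_n(x)\to F(x)$ for every $x$.

c) (R) holds, and for every $h$ the run with $h_1=0$ and constant inputs $b_k=F(h)$ converges to $h$.

*Corollary 1:* The following properties of a norm on $\mathbb R^d$ are equivalent.

i) It has finitely many linear isometries.

ii) Statement a) of Theorem 2 holds for every sequence of $m$-accretive fields whose averages converge pointwise to a continuous, strictly accretive $F$.

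Property i) holds for the $\ell^p$ norms with $p\ne2$ and for all polyhedral norms. It fails for the Euclidean norm when $d\ge2$. In that norm, however, gradients have no rotation.

*Corollary 2:* Let $f_k:\mathbb R^d\to\mathbb R$ be convex. Suppose $\bar f_n\to f$ pointwise, where $f$ is finite and has a nonempty bounded set $H$ of minimizers. Then the proximal iterates

$$h_{k+1}=\arg\min_x\Bigl\{f_k(x)+\frac k2|x-h_k|^2\Bigr\}$$

satisfy $\operatorname{dist}(h_k,H)\to0$. The subgradient iterates $h_{k+1}\in h_k-k^{-1}\partial f_k(h_k)$ do so too unless $|h_k|\to\infty$. This exception cannot occur if the $f_k$ are Lipschitz with constants bounded in mean.

*Remark:* For stationary ergodic losses, pointwise convergence holds almost surely as soon as $E|f_1(x)|<\infty$ for each $x$. This follows from the ergodic theorem and [18, Theorem 10.8]. So the proximal procedure is strongly consistent under the hypotheses that give consistency of the empirical minimizer (compare [17]). No variance, mixing, smoothness or growth condition is needed.

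*Remark:* For $F_k(x)=A_kx$, Theorem 1 contains [8, Proposition 1]. It also answers the nonsymmetric question raised there. Suppose $A_k+A_k^T\ge0$ and $\bar A_n\to A$, where the eigenvalues of $A$ have positive real parts. Then the conclusion of [8] holds for all inputs *if and only if* $\|A_k-A_k^T\|$ is bounded in mean. In this linear case, sufficiency can also be deduced from [19].

*Remark:* In the maximum norm, every map $x\mapsto\psi(x_i-T(x))e_i$ is accretive when $\psi$ is nondecreasing, $T:\mathbb R^d\to\mathbb R$ is $1$-Lipschitz and $e_i$ is a coordinate vector. This includes Q-learning updates with arbitrary nonnegative weights and with clipped or signed errors. Condition (R) is vacuous for them.

Theorem 1 a) comes from a continuity theorem that allows general gains and a nonvanishing additive disturbance.

*Theorem 3:* Let $D$ be admissible and $F:D\to\mathbb R^d$, where $F$ is continuous or the norm is smooth. Let $Z:[0,T]\to\mathbb R^d$ be right continuous with left limits. For each $n$, let $0=t_0<\dots<t_K\le T$ be a grid, let $\mathcal G_1,\dots,\mathcal G_K$ be fields with $\mathcal G_k$ $\lambda_k$-accretive, and let

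$$x_k=x_{k-1}-g_k,\qquad g_k\in\mathcal G_k(y_k).$$

Here either $y_k=x_{k-1}$, or $y_k=x_k$ and $\lambda_k\le1/2$. All these objects depend on $n$. Put $x^n(t)=x_k$ for the last $t_k\le t$, and $W^n(t,p)=\sum_{k\ge1,\,t_k\le t}G_k(p)$.

Suppose that, as $n\to\infty$, the mesh (including $T-t_K$) tends to zero, $x^n(0)\to x^*$, the sums $\sum_k(\lambda_k+\|\operatorname{rot}G_k\|)$ stay bounded, and

$$\sup_{t\le T}\|W^n(t,p)-tF(p)+Z(t)\|\to0\quad\text{for each }p\in D.\tag{2.5}$$

Then $x^n$ converges uniformly to the unique solution of

$$x(t)=x^*+Z(t)-\int_0^t\phi(s)\,ds,\qquad \phi(s)\in\hat F(x(s))\ \text{a.e.}\tag{2.6}$$

Applied at small scales, Theorem 3 also transfers rates. Hypothesis (2.7) below is a pathwise form of Huber's local condition for estimating equations [5].

*Corollary 3:* Assume (A). Suppose either that the norm has finitely many linear isometries, or that it is Euclidean and each $\mathcal F_k+\lambda_kI$ is the subdifferential of a convex function. Let $a_n\to0$ be positive and regularly varying with index $-\beta\le0$, and let the eigenvalues of a matrix $A$ have real parts greater than $\beta$.

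Fix $h$ and put $z_k=F_k(h)$. Suppose that $\bar z_n=O(a_n)$, that $\bar z_m-\bar z_n=o(a_n)$ whenever $n\to\infty$ and $m/n\to1$, and that

$$\lim_{n\to\infty,\ x\to h}\frac{\|\bar F_n(x)-\bar F_n(h)-A(x-h)\|}{\|x-h\|+a_n}=0.\tag{2.7}$$

Then every run with zero inputs that converges to $h$ satisfies $h_n-h=u_n+o(a_n)=O(a_n)$, where $u_1=0$ and $u_{k+1}=u_k-k^{-1}(Au_k+z_k)$.

The two conditions on $z_k$ hold with $a_n=(n^{-1}\log\log n)^{1/2}$ whenever its partial sums obey the functional law of the iterated logarithm.

## III. THE PROOF OF THEOREM 3

Lemmas A–D are stated and proved in Section VI.

*Step 1: The limit equation.* For distinct $p,q\in D$, inequality (2.1) holds for every $\mathcal G_k$ with the same functional $j(p-q)$. Summing over $k$ and using (2.5), we see that $F$ is $\lambda$-accretive on $D$ for some $\lambda$. By Lemma A iv), applied to $F+\lambda I$, it is bounded on bounded sets. Hence $\hat F$ is locally bounded and has nonempty compact convex values.

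The map $\hat F$ is also $\lambda$-accretive. For continuous $F$ this holds because $J$ has a closed graph. For a smooth norm it holds because $j$ is continuous and (2.1) with a fixed functional passes to convex hulls.

We recall an observation of Kato [6]. If a path $v$ and its norm are differentiable at $t$, and $v(t)\ne0$, then

$$\frac d{dt}\|v(t)\|=\langle\xi,\dot v(t)\rangle\quad\text{for every }\xi\in J(v(t)).\tag{3.1}$$

Indeed, $\|v(s)\|-\langle\xi,v(s)\rangle$ has a minimum at $s=t$. The difference $v$ of two solutions of (2.6) therefore satisfies $\frac d{dt}\|v\|\le\lambda\|v\|$ a.e., which gives uniqueness.

Similarly, comparing $\hat F(x(t))$ with $\hat F(Z(t))$ shows that $a=x-Z$ satisfies $\frac d{dt}\|a\|\le\lambda\|a\|+C$. So there is an $R_0$ such that every solution on any interval $[0,T']\subset[0,T]$ obeys

$$\sup_{t\le T'}\|x(t)-Z(t)\|+\sup_{t\le T}\|Z(t)\|\le R_0.\tag{3.2}$$

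*Step 2: Localization.* Let $\kappa$ be the first $k$ with $\|x_k\|>R_0+1$, and put $T_n=t_\kappa$. If there is no such $k$, put $\kappa=K$ and $T_n=T$. Fix $p_0\in D$.

For large $n$, the points $y_k$ with $k\le\kappa$ lie in a fixed ball $B_R$ containing $p_0$. This is clear when $y_k=x_{k-1}$. When $y_k=x_k$, (2.1) gives

$$(1-\lambda_k)\|x_k-p_0\|\le\|x_{k-1}-p_0-G_k(p_0)\|,$$

and $G_k(p_0)$ is bounded by (2.5).

Put $\mu_k=2\lambda_k+\operatorname{diam}\mathcal G_k(B_{R+2})$. Apply Lemma B to each $\mathcal G_k$ with $x_p=p$ and $u_p=G_k(p)$, and sum over $k$. The quantity $\Sigma$ in that lemma is linear in the $u_p$, so its sum depends only on finitely many of the vectors $W^n(T,p)$. Therefore

$$\sum_k\mu_k\le M\tag{3.3}$$

with $M$ independent of $n$.

*Step 3: Freezing the state.* Fix $0<\epsilon\le1$. Let $V$ be a finite set as in Lemma A i). If the norm is smooth, every functional of norm one is some $j(v)$, and we enlarge $V$ so that $j(V)$ is an $\epsilon$-net of the dual sphere. Choose $r\le\epsilon/4$ so that Lemma A iii) holds for all $v\in V$. Let $P'\subset D\cap B_{R+2}$ be a finite $r$-net of $B_{R+1}$ containing $p_0$. Let $\delta_n\to0$ be the maximum over $p\in P'$ of the left side of (2.5).

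Divide $\{1,\dots,\kappa\}$ greedily into consecutive blocks subject to two rules. All $y_k$ in a block lie within $r$ of the first one, and the duration $\sum(t_k-t_{k-1})$ of a block is at most $\epsilon$.

The number of blocks stays bounded as $n\to\infty$. A block ended by the second rule lasts at least $\epsilon/2$ for large $n$. For the first rule, note that $x_k+W^n(t_k,p_0)$ has total variation at most $M$ up to $\kappa$, by (3.3). Also, $W^n(\cdot,p_0)$ is within $\delta_n$ of the fixed function $tF(p_0)-Z(t)$, which has increments exceeding $r/4$ on only boundedly many nonoverlapping intervals.

Consider a block with first point $y$. For $v\in V$ choose $p_v\in P'$ within $r$ of $y+\epsilon v$, and let $\Gamma=\operatorname{co}\{F(p_v):v\in V\}$. For an initial segment $I=\{k'+1,\dots,k''\}$ of the block, put

$$\tau=t_{k''}-t_{k'},\qquad w=\sum_{k\in I}g_k+Z(t_{k''})-Z(t_{k'}),\qquad\mu(I)=\sum_{k\in I}\mu_k.$$

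Since $\|p_v-y_k-\epsilon v\|\le2r$, Lemma A iii) and the definition of $\mu_k$ give

$$\langle j(v),w-\tau F(p_v)\rangle\le\epsilon\mu(I)+2\delta_n,\qquad\|w-\tau F(p_v)\|\le\mu(I)+2\delta_n.\tag{3.4}$$

We claim that

$$\operatorname{dist}(w,\tau\Gamma)\le2\epsilon\mu(I)+4\delta_n+2\tau\omega(3\epsilon),\tag{3.5}$$

where $\omega=0$ if the norm is smooth, and otherwise $\omega$ is the modulus of continuity of $F$ on $B_{R+2}$.

In the smooth case, if the distance is positive, take a functional $\xi$ of norm one with $\langle\xi,w-\tau\gamma\rangle\ge\operatorname{dist}(w,\tau\Gamma)$ for all $\gamma\in\Gamma$. Approximate $\xi$ within $\epsilon$ by some $j(v)$ and use both parts of (3.4). In the other case $\operatorname{diam}\Gamma\le\omega(3\epsilon)$, and (3.5) follows from the first part of (3.4) and Lemma A i).

On the time interval of the block, let $\phi^n$ equal an element of $\Gamma$ attaining the distance in (3.5) for the whole block. Put $\phi^n=0$ after $t_\kappa$. The functions $\phi^n$ are bounded uniformly in $n$ and $\epsilon$, and

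$$\phi^n(s)\in\operatorname{co}F(D\cap B(y_k,2\epsilon))\quad\text{for }t_{k-1}<s\le t_k,\ k\le\kappa.\tag{3.6}$$

Now sum (3.5) over complete blocks, and use (3.5) with $\tau\le\epsilon$ for a final incomplete one. By (2.5), $Z(t)-Z(t_k)$ is uniformly $o(1)$ when $t_k$ is the last grid point not exceeding $t$. We obtain

$$\limsup_{n\to\infty}\ \sup_{t\le T_n}\Bigl\|x^n(t)-x^*-Z(t)+\int_0^t\phi^n\Bigr\|\le C\bigl(\epsilon+\omega(3\epsilon)\bigr),\tag{3.7}$$

with $C$ independent of $\epsilon$.

*Step 4: Passage to the limit.* Let $\epsilon=\epsilon_n\to0$ so slowly that the supremum in (3.7) tends to zero. Every subsequence has a further subsequence along which $T_n\to T'$ and $\phi^n\to\phi$ weakly in $L^2$. Put $x(t)=x^*+Z(t)-\int_0^t\phi$ on $[0,T]$. Then $\sup_{t\le T_n}\|x^n(t)-x(t)\|\to0$.

Let $0<s<T'$ be a continuity point of $Z$, and let $\delta>0$. By (3.6), $\phi^n(s)$ eventually lies in $\overline{\operatorname{co}}\,F(D\cap B(x(s),\delta))$. By Mazur's lemma, suitable convex combinations of the tails of $\{\phi^n\}$ converge to $\phi$ a.e. Hence $x$ solves (2.6) on $[0,T']$.

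Since $\phi=0$ after $T'$, (3.2) gives $\|x\|\le R_0$ on all of $[0,T]$. Thus $\|x^n(T_n)\|\le R_0+o(1)$, so no stopping occurs for large $n$, and $T'=T$. By uniqueness, the whole sequence converges. □

## IV. THE PROOFS OF THEOREMS 1 AND 2

We use two summations by parts. For any sequence $c_k$ and any run,

$$\sum_{i=n}^m\frac{c_i}i=\bar c_m-\bar c_{n-1}+\sum_{i=n}^m\frac{\bar c_{i-1}}i\qquad(n\ge2),\tag{4.1}$$

$$\bar b_n=h_{n+1}-\bar h_n+\bar g_n.\tag{4.2}$$

As in Step 1 above, (A) and (L) imply that $F$ is bounded on bounded subsets of $D$.

### A. Theorem 1 a) and b)

Write $s(n,m)=\sum_{i=n}^{m-1}1/i$. Fix $R$ with $H\subset B_{R-1}$, and fix $0<\epsilon\le1/2$. Choose $T\ge1$ so that all solutions of $\dot x\in b-\hat F(x)$ starting in $B_R$ are within $\epsilon$ of $H$ from time $T$ on.

Consider the fields $(\mathcal F_i-b_i)/i$, $i\ge n$, on the grid $s(n,\cdot)$ in $[0,3T]$. By (A), (R) and (4.1), they satisfy the hypotheses of Theorem 3 with limit $F-b$ and $Z=0$. Consequently there is an $N$ such that every solution of (2.3), started at a time $n\ge N$ from a point of $B_R$, satisfies

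$$\operatorname{dist}(h_m,H)\le2\epsilon\quad\text{whenever }T\le s(n,m)\le3T.\tag{4.3}$$

Otherwise we could choose violating solutions with $n\to\infty$ and convergent starting points, contradicting Theorem 3.

The points in (4.3) lie in $B_R$. Restarting repeatedly at the first $m$ with $s(n,m)\ge T$ extends (4.3) to all $m$ with $s(n,m)\ge T$. A run that does not tend to infinity visits some such $B_R$ infinitely often. Since $\epsilon$ is arbitrary, it approaches $H$.

We have also shown that solutions started in $B_R$ at time $N$ are bounded. For affine fields, $h_k$ is an affine function of $h_N$, so all runs are bounded. For $m$-accretive fields, an implicit solution $h'_k$, $k\geq N$, with $h'_N\in B_R$ exists. For any implicit run with the same inputs, (2.1) gives $\|h_{k+1}-h'_{k+1}\|\le\|h_k-h'_k\|$. That run is therefore bounded. This proves a).

If $h_k\to h$, Lemma D gives $\bar g_n\to F(h)$. Then (4.2) proves b). □

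### B. Theorem 1 c)

We construct an unbounded sequence $x_k$, equal to $h$ infinitely often, such that $x_{k+1}-x_k\to0$ and

$$E_n:=(x_n-h)-\frac1n\sum_{k\le n}(x_k-h)+\frac1n\sum_{k\le n}\bigl(F_k(x_k)-F_k(h)\bigr)\to0.\tag{4.4}$$

This suffices. For the explicit procedure put $h_k=x_k$. For the implicit one put $h_1=h$ and $h_{k+1}=x_k$. In either case let $g_k=F_k(x_k)$ and define $b_k$ by (2.3). By (4.2), $\bar b_n-\bar F_n(h)-E_n$ equals $x_{n+1}-x_n$ or $(x_n-h)/n$, respectively. Both tend to zero.

It is enough to construct, for each integer $m\ge1$, one excursion with the following properties:

- $x_k=h$ outside a finite window, which can be placed arbitrarily late;
- $\max_k\|x_k-h\|\ge m-1$;
- all $\|x_{k+1}-x_k\|$ and all $\|E_n\|$ are at most $2^{-m}$.

Indeed, excursions in separated windows contribute additively to $E_n$, and each contribution tends to zero as $n\to\infty$. Dominated convergence then gives (4.4).

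*Selecting the indices.* Fix $m$. Put $R=\|h\|+m+2$ and $S_k=\operatorname{rot}F_k$. Lemma B, (A) and (L) provide numbers $\ell_k\ge0$ with

$$\|F_k(x)-F_k(y)-S_k(x-y)\|\le\ell_k\quad(x,y\in B_R),\qquad\bar\ell_n\le C_0.\tag{4.5}$$

Since $F_k(p)=o(k)$ for $p\in D$, (4.5) also gives $\|S_k\|\le C_0k$ after enlarging $C_0$. Because (R) fails, there is a unit vector $e$ such that $s_k=\|S_ke\|$ is not bounded in mean.

Let $\eta$ be the reciprocal of a large integer, and put $\delta=\eta/(1+2C_0)$. The indices with $\ell_k>\eta\delta s_k$ make a bounded contribution to $\bar s_n$. Cover the unit sphere by finitely many balls of radius $\eta$. We then find a unit vector $w$ and a set of indices $\mathcal K$ such that $s_k1_{\mathcal K}(k)$ is not bounded in mean and

$$\ell_k\le\eta\delta s_k,\qquad\|S_ke-s_kw\|\le\eta s_k\qquad(k\in\mathcal K).$$

By (4.5), for $k\in\mathcal K$, $q\in B_{R-1}$ and $|\sigma|\le1$,

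$$\|F_k(q-\sigma\delta e)-F_k(q)+\sigma\delta s_kw\|\le2\eta\delta s_k.\tag{4.6}$$

*Choosing the window.* Choose $p_i\in D$ within $\eta$ of $h+i\eta w$, for $0\le i\le m/\eta$. For $n\ge N$ define

$$\tau_n=\frac\delta N\sum_{k\in\mathcal K,\ N<k\le n}s_k.$$

The numbers $\tau_{\lfloor(1+\eta)N\rfloor}$ are unbounded in $N$. Otherwise, summing over geometrically growing intervals would make $s_k1_{\mathcal K}(k)$ bounded in mean. So for arbitrarily large $N$, the first $N'$ with $\tau_{N'}\ge2m$ satisfies $N'\le(1+\eta)N$. On the window $N<k\le N'$, the increments of $\tau_k$ are at most $\eta$.

*The excursion.* Let $\theta_k=\max\{m-|\tau_k-m|,0\}$. Choose $\sigma_k\in[-1,1]$, with $\sigma_k=0$ off $\mathcal K$, so that $\theta_k-\theta_{k-1}=\sigma_k(\tau_k-\tau_{k-1})$. On the window put

$$q_k=p_{\lfloor\theta_k/\eta\rfloor},\qquad x_k=q_k-\sigma_k\delta e.$$

Then $\|x_k-h-\theta_kw\|\le3\eta$. So the increments of $x_k$ are at most $7\eta$, and the excursion reaches distance at least $m-4\eta$ from $h$.

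Below, implied constants may depend on $m$ but not on $\eta$ or $N$. For $n$ in the window, (4.6) gives

$$\frac1N\sum_{N<k\le n}\bigl(F_k(x_k)-F_k(q_k)\bigr)=-\theta_nw+O(\eta).\tag{4.7}$$

The sequence $q_k$ is constant on each of at most $2m/\eta+2$ intervals, and its possible values were fixed before $N$. The window has length at most $\eta N$. Hence, for large $N$, (L) gives

$$\frac1N\sum_{N<k\le n}\bigl(F_k(q_k)-F_k(h)\bigr)=O(\eta).$$

Also $N/n=1+O(\eta)$ and $n^{-1}\sum_k\|x_k-h\|=O(\eta)$. The term $-\theta_nw$ in (4.7) therefore cancels $x_n-h$ in (4.4) up to $O(\eta)$, and $E_n=O(\eta)$ on the window.

After the window, $E_n=(N'/n)(E_{N'}-x_{N'}+h)=O(\eta)$, because $\theta_{N'}=0$. Taking $\eta$ small completes the construction. □

### C. Theorem 2

Assume b). By (3.1), strict accretivity and compactness, along solutions of $\dot x=F(h)-F(x)$ the distance $\|x-h\|$ decreases at a rate bounded away from zero on each compact annulus about $h$. So $\{h\}$ is attracting for $F(h)$. Parts a) and b) of Theorem 1 give statement a), and hence c).

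Assume a). The constant sequence $h_k=x$ is a run with inputs $b_k=F_k(x)$, so $\bar F_n(x)\to F(x)$. Theorem 1 c) then forces (R). Thus b) holds.

Assume c). For each $p$, the run with inputs $F(p)$ satisfies $h_{k+1}\to p$ and, by (4.2), $\bar g_n\to F(p)$. This is the hypothesis of Lemma D. Applying that lemma to constant sequences gives b). □

## V. THE PROOFS OF THE COROLLARIES

*Corollary 1:* Under i), all rotations vanish and Theorem 2 applies. If i) fails, choose $0\ne S\in\mathfrak g$ and put

$$F_k(x)=x+(-1)^k\sqrt k\,Sx.$$

These maps are $m$-accretive by Lemma A ii), and their averages tend to the identity. Condition (R) fails, so statement a) of Theorem 2 fails. □

*Corollary 2:* Use the Euclidean norm, $\mathcal F_k=\partial f_k$ and $b_k=0$. For skew-symmetric $S$, the integral of $f_k(e^{tS}x)$ over the unit ball does not depend on $t$. Differentiating at $t=0$ gives $\int_{|x|\le1}\langle F_k(x),Sx\rangle\,dx=0$. Hence $\operatorname{rot}F_k=0$.

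Let $D$ be a countable dense set of points at which $f$ is differentiable. For $p\in D$, any $v$ and $t>0$,

$$\langle\bar F_n(p),v\rangle\le\bigl(\bar f_n(p+tv)-\bar f_n(p)\bigr)/t.$$

Letting $n\to\infty$ and then $t\to0$ shows that $\bar F_n(p)\to\nabla f(p)$. So (L) holds. Also $\hat F\subset\partial f$, because $\partial f$ is upper semicontinuous with compact convex values.

For $y\in H$, solutions of $\dot x\in-\partial f(x)$ satisfy $\frac12\frac d{dt}|x-y|^2\le-(f(x)-\min f)$. Their distance to $H$ is thus nonincreasing, and it falls below any given $\epsilon$ within a time that is uniform on bounded sets. So $H$ is attracting for $0$, and Theorem 1 a) gives the first two assertions.

For the last assertion, let the Lipschitz constants $L_k$ be bounded in mean, and suppose $|h_k|\to\infty$. There are infinitely many $n$ with $|h_{2n}|\ge|h_n|$. Along a subsequence of them, $h_n/|h_n|\to\theta$.

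The displacement over $[n,2n]$ is bounded. So for $p\in D$, the direction of $h_k-p$ tends to $\theta$ uniformly over this interval. Monotonicity gives $\langle\theta,g_k-F_k(p)\rangle\ge-o(1)L_k$, and therefore

$$0\le|h_{2n}|-|h_n|=\langle\theta,h_{2n}-h_n\rangle+o(1)\le-\langle\theta,\nabla f(p)\rangle\log2+o(1).$$

Thus $\langle\theta,\nabla f(p)\rangle\le0$, and $f(p-t\theta)\ge f(p)$ for all $t>0$ and $p\in D$. By continuity $f$ is nonincreasing in the direction $\theta$. This contradicts the boundedness of $H$. □

*Corollary 3:* The sequence $\tilde u_k=u_k+\bar z_{k-1}$, with $\bar z_0=0$, satisfies

$$\tilde u_{k+1}=(I-A/k)\tilde u_k+(A-I)\bar z_{k-1}/k.$$

For some $\beta'>\beta$ we have $\|\prod_{i=k}^n(I-A/i)\|\le C(k/n)^{\beta'}$. Regular variation then gives $u_n=O(a_n)$.

Put $w_n=h_n-h-u_n$ and $\rho_n=\|w_n\|+a_n$, so that $\rho_n\to0$. Choose $T$ with $e^{\beta T}\|e^{-TA}\|\le1/2$. On the grid $s(n,\cdot)$ in $[0,T+1]$, the sequences $(h_i-h)/\rho_n$ and $u_i/\rho_n$, $i\geq n$, are driven by the fields

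$$y\mapsto\frac{\mathcal F_i(h+\rho_ny)}{i\rho_n}\qquad\text{and}\qquad y\mapsto\frac{Ay+z_i/\rho_n}{i}.$$

The first are $(\lambda_i/i)$-accretive and have zero rotation, by our structural assumption. For the second, the accretivity constants and rotations are $O(1/i)$.

By (4.1) and the conditions on $z_k$, the partial sums of $-z_i/(i\rho_n)$ are bounded and asymptotically equicontinuous on this grid. Along subsequences they converge uniformly to a continuous $Z$, and both rescaled starting points converge. By (2.7) and (4.1), both arrays then satisfy (2.5) with $F(y)=Ay$ and this same $Z$.

By Theorem 3, the difference of the two limit paths solves $\dot w=-Aw$. Hence, with $n=\lfloor me^{-T}\rfloor$ and $m\to\infty$, we have $w_m=e^{-TA}w_n+o(\rho_n)$. Since $a_n/a_m\to e^{\beta T}$,

$$\frac{\|w_m\|}{a_m}\le\Bigl(\frac12+o(1)\Bigr)\frac{\|w_n\|}{a_n}+o(1).$$

By induction $\|w_m\|/a_m$ is bounded, and taking upper limits shows that it tends to zero. □

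## VI. THE LEMMAS

Since $J$ has a closed graph, all elements of $J(w)$ approach $j(v)$ as $w$ approaches a regular vector $v$. We refer to this as continuity of $J$ at $v$.

*Lemma A:*

i) If $V$ is a finite $\frac12$-net of the unit sphere consisting of regular unit vectors, then $\|w\|\le2\max_{v\in V}\langle j(v),w\rangle$ for all $w$.

ii) $S\in\mathfrak g$ if and only if $\langle j(v),Sv\rangle=0$ for every regular $v$. In that case $\langle\xi,Sv\rangle=0$ for all $v\ne0$ and $\xi\in J(v)$. Thus adding a rigid map preserves (2.1).

iii) Given a regular unit vector $v$ and $\epsilon>0$, the following holds for all sufficiently small $r>0$. If $\mathcal F$ is $\lambda$-accretive, $u\in\mathcal F(x)$, $w\in\mathcal F(y)$ and $\|y-x-\epsilon v\|\le2r$, then

$$\langle j(v),u-w\rangle\le\epsilon\,(2\lambda+\|u-w\|).$$

iv) Let $\mathcal F$ be accretive, possibly defined only on a subset, and let $u\in\mathcal F(x)$. Suppose finitely many points $y_i$ form a $(\rho/4)$-net of $B(x,\rho)$, and $w_i\in\mathcal F(y_i)$. Then $\|u\|\le2\max_i\|w_i\|$.

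*Proof:* i) If $\|w\|=1$ and $\|w-v\|\le\frac12$, then $\langle j(v),w\rangle\ge\frac12$.

ii) If $S\in\mathfrak g$ and $\xi\in J(v)$, the function $t\mapsto\langle\xi,e^{tS}v\rangle$ is maximal at $t=0$, so $\langle\xi,Sv\rangle=0$. Conversely, by Fubini's theorem, for almost every $x$ the vector $e^{tS}x$ is regular for almost every $t$. The locally Lipschitz function $t\mapsto\|e^{tS}x\|$ then has derivative zero a.e. and is constant. By continuity this holds for all $x$.

iii) Take $r\le\epsilon/4$ so small that every element of $J(y-x)$ is within $\epsilon$ of $j(v)$. By (2.1), one of them satisfies $\langle\xi,u-w\rangle\le\lambda\|y-x\|\le2\epsilon\lambda$.

iv) Suppose $u\neq0$, and choose $y_i$ within $\rho/4$ of $x+\rho u/\|u\|$. Choose $\xi\in J(y_i-x)$ with $\langle\xi,u\rangle\le\langle\xi,w_i\rangle$. Then

$$\langle\xi,\rho u/\|u\|\rangle\ge\|y_i-x\|-\rho/4\ge\rho/2,$$

so $\|u\|\le2\langle\xi,u\rangle\le2\|w_i\|$. □

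*Lemma B:* Let $D$ be admissible and $R>0$. There are a finite set $P\subset D$ and positive constants $\rho,C_1,C_2$ with the following property. Let $\mathcal F$ be a $\lambda$-accretive field and $S=\operatorname{rot}F$. For $p\in P$ let $u_p\in\mathcal F(x_p)$, where $r=\max_p\|x_p-p\|\le\rho$. Put

$$\Sigma=\sum_{p,q\in P,\ p\ne q}\langle j(p-q),u_p-u_q\rangle.$$

Then

$$\operatorname{diam}\{u-Sx:\ x\in B_R,\ u\in\mathcal F(x)\}\le C_1\Sigma+C_2(\lambda+r\|S\|).\tag{6.1}$$

*Proof:* Enlarge $R$ so that $B_R$ contains the Euclidean unit ball. Let $P$ be given by Lemma C (to follow) and contain a $\frac18$-net of $B_{R+1}$. Take $\rho\le\frac18$. Below, $C$ denotes constants that do not depend on $\rho$ or on the field.

The field $\mathcal F+\lambda I-S$ is accretive and has zero rotation. Replacing $\mathcal F$ by it changes the left side of (6.1) by at most $2R\lambda$. By Lemma A ii), it changes $\Sigma$ by at most $C(\lambda+r\|S\|)$. So we may assume $\lambda=0$ and $S=0$.

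Let $\Sigma'$ be the sum of the absolute values of the terms of $\Sigma$. By Lemma C, $\Sigma'$ is a norm on the quotient of $(\mathbb R^d)^P$ by the restrictions of rigid maps. Hence there is a rigid map $x\mapsto Ux+c$ with

$$\|u_p-Up-c\|\le C\Sigma'\qquad(p\in P).\tag{6.2}$$

The field $\mathcal F-U-c$ is accretive, and the points $x_p$ form a $\frac14$-net of $B_{R+1}$. Lemma A iv) gives

$$\|u-Ux-c\|\le2(C\Sigma'+\rho\|U\|)\qquad(x\in B_R,\ u\in\mathcal F(x)).\tag{6.3}$$

The rotation of $\mathcal F-U-c$ is $-U$. So (2.2) and (6.3) give $\|U\|\le C(\Sigma'+\rho\|U\|)$, and $\|U\|\le C\Sigma'$ for small $\rho$. Returning to (6.2) and (6.3), we obtain

$$\max_{p,q}\|u_p-u_q\|\le C\Sigma',\qquad\operatorname{diam}\mathcal F(B_R)\le C\Sigma'.\tag{6.4}$$

It remains to replace $\Sigma'$ by $\Sigma$. Given $\eta>0$, decrease $\rho$ so that every element of $J(x_p-x_q)$ is within $\eta$ of $j(p-q)$. By accretivity and (6.4), each term of $\Sigma$ is at least $-\eta C\Sigma'$. Therefore $\Sigma'\le\Sigma+2(\#P)^2\eta C\Sigma'$. For small $\eta$ this gives $\Sigma'\le2\Sigma$, and (6.4) proves (6.1). □

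Call a map $G$, defined on a subset of $D$, a *flex* if $\langle j(p-q),G(p)-G(q)\rangle=0$ for all distinct $p,q$ in its domain.

*Lemma C:* Every finite subset of an admissible set $D$ is contained in a finite set $P\subset D$ on which the flexes are exactly the restrictions of rigid maps.

*Proof:* Rigid maps are flexes by Lemma A ii). Let $\Omega$ be an open Euclidean ball containing the given subset, and put $Q=D\cap\Omega$.

First we show that every flex $G$ on $Q$ is rigid. It is accretive, so it is locally bounded in $\Omega$ by Lemma A iv). Let $z$ and $z+v$ lie in $\Omega$, with $v$ regular. If $u$ and $w$ are cluster values of $G$ at these two points, continuity of $J$ at $v$ gives $\langle j(v),w-u\rangle=0$. Taking for $v$ small multiples of the vectors in Lemma A i), we see that the cluster value at $z$ is unique. Hence $G$ extends continuously to $\Omega$, and

$$\langle j(v),G(z+v)-G(z)\rangle=0\qquad(z,\,z+v\in\Omega,\ v\text{ regular}).$$

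A mollification $G_\epsilon$ satisfies the same identity on a smaller ball. Differentiating it and using Lemma A ii), we find that the Jacobian of $G_\epsilon$ lies in $\mathfrak g$ everywhere.

The isometry group is compact, so it preserves an inner product. In orthonormal coordinates for that inner product, the Jacobian is skew-symmetric. Then $\partial_i\partial_jG_\epsilon^l$ is symmetric in $i,j$ and antisymmetric in $j,l$, so it vanishes. Thus $G_\epsilon$ is rigid, and so is its limit $G$.

Next we find a finite set $P_0\subset Q$ such that, for every $q\in Q$, the functionals $j(p-q)$ with $p\in P_0\setminus\{q\}$ span the dual space. Fix $z\in\overline\Omega$. Every vector outside some hyperplane has a nonzero real multiple $v$ with $z+v\in\Omega$. Choose the net in Lemma A i) off that hyperplane. Since $j(tv)=\pm j(v)$ for $t\neq0$, we obtain regular vectors $v_1,\dots,v_d$ with $z+v_i\in\Omega$ and with $j(v_1),\dots,j(v_d)$ linearly independent.

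Choose $p_i\in Q$ close to $z+v_i$. By continuity of $J$ at $v_i$, the functionals $j(p_i-q)$ are independent for all $q\in Q$ near $z$. Compactness of $\overline\Omega$ now gives $P_0$.

Finally, exhaust $Q$ by increasing finite sets $P_m$ that contain $P_0$ and the given subset. A flex on $P_m$ that vanishes on $P_0$ vanishes identically, by the spanning property. So restriction from the flexes on $P_{m+1}$ to those on $P_m$ is injective. The dimensions of these spaces are nonincreasing, and from some $m$ on all the restrictions are bijective. Every flex on that $P_m$ extends to a flex on $Q$, and is therefore rigid. □

*Lemma D:* Assume (A) and (R). Let $D$ be admissible and let $F$ be a continuous map. Suppose that for each $p\in D$ there are $x_k^p\to p$ and $u_k^p\in\mathcal F_k(x_k^p)$ with $\bar u_n^p\to F(p)$. Then $\bar u_n\to F(x)$ whenever $x_k\to x\in\mathbb R^d$ and $u_k\in\mathcal F_k(x_k)$.

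*Proof:* Put $R=\|x\|+2$ and $\mu_k=2\lambda_k+\operatorname{diam}\mathcal F_k(B_R)$. For large $k$, Lemma B applies to $\mathcal F_k$ with the points $x_k^p$. The corresponding sums $\Sigma_k$ have convergent averages. With (A) and (R), it follows that $\mu_k$ is bounded in mean, say by $M$.

Fix a regular unit vector $v$ and $0<\epsilon\le1$. Take $r\le\epsilon/4$ as in Lemma A iii), and choose $p\in D$ within $r$ of $x+\epsilon v$. For large $k$ we have $\langle j(v),u_k-u_k^p\rangle\le\epsilon\mu_k$. Hence

$$\limsup_{n\to\infty}\,\langle j(v),\bar u_n-F(p)\rangle\le\epsilon M.$$

Letting $\epsilon\to0$ gives $\limsup_n\langle j(v),\bar u_n-F(x)\rangle\le0$. Lemma A i) completes the proof. □
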